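# A One-Projection Proof of the Optimality Conditions for Spoofing Attacks in Quantized Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector parameter estimation from quantized data is studied when some sensors are spoofed by attacks with unknown parameters. Zhang, Blum, Kaplan and Lu proved that the Cramér-Rao Bound (CRB) under estimable attacks never exceeds the CRB of the unattacked sensors alone, and that equality is equivalent to a range inclusion for each attack. We give a simpler proof. The gap between the two bounds is the Gram matrix of a single least-squares residual, and both assertions can be read from this identity. No Schur complement, singular value decomposition or monotonicity of the matrix inverse is needed. The proof does not use estimability, so it also identifies the optimal attacks when the Fisher Information Matrix (FIM) is singular.

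**Index Terms:** Spoofing attack, quantized data, Cramér-Rao Bound, nuisance parameter, orthogonal projection.

## I. Introduction

A sensor network that has identified its spoofed sensors can always ignore them. It may do better by estimating the attack parameters together with the desired parameter, since falsified measurements can still be informative. The main theorem of Zhang, Blum, Kaplan and Lu [1, Theorem 2] describes exactly when this joint estimation gains nothing. This paper proves that theorem with one orthogonal projection.

### A. System and Adversary Models

We use the model of [1]. The sensors are partitioned into an unattacked group $\mathcal A_0$ and attacked groups $\mathcal A_1,\dots,\mathcal A_P$. Sensor $j$ takes $K_j$ measurements. All measurements are independent, with densities

$$
\tilde x_{jk}\sim
\begin{cases}
f_{jk}(\cdot\mid\boldsymbol\theta), & j\in\mathcal A_0,\\
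g_{jk}(\cdot\mid\boldsymbol\theta,\boldsymbol\tau^{(p)}), & j\in\mathcal A_p,\ p\ge1.
\end{cases}
\tag{1}
$$

The desired parameter $\boldsymbol\theta\in\mathbb R^{D_\theta}$ and the attack parameters $\boldsymbol\tau^{(p)}\in\mathbb R^{D_p}$ are unknown and deterministic. They are stacked, with $\boldsymbol\theta$ first, into a vector $\boldsymbol\Theta$ that ranges over an open set.

Sensor $j$ applies a fixed $R_j$-level quantizer to $\tilde x_{jk}$ and sends the output $\tilde u_{jk}$ to the fusion center (FC). We write

$$
q_{jkr}=\Pr(\tilde u_{jk}=r\mid\boldsymbol\Theta),\qquad r=1,\dots,R_j.
\tag{2}
$$

As in [1], these probabilities are differentiable in $\boldsymbol\Theta$ and are taken to be positive. A level of probability zero has zero gradient and can be omitted.

### B. Performance Metric

Let $\mathbf J_{\boldsymbol\Theta}$ be the FIM for $\boldsymbol\Theta$ when the FC knows the groups. Let $\mathbf J_0$ be the FIM for $\boldsymbol\theta$ from $\mathcal A_0$ alone. We assume throughout that $\mathbf J_0$ is nonsingular, as the statement of [1, Theorem 2] requires. The CRB for $\boldsymbol\theta$ is

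$$
\mathbf C=[\mathbf J_{\boldsymbol\Theta}^{\dagger}]_{1:D_\theta},
\tag{3}
$$

the leading $D_\theta\times D_\theta$ block of the Moore-Penrose inverse. In the setting of [1, Theorem 2], the FIM is nonsingular and $\dagger$ is the ordinary inverse. Section III-C justifies (3) in the singular case.

**Definition 1** (after [1]): The attacks form an *optimal guaranteed degradation spoofing attack* (OGDSA) if $\mathbf C=\mathbf J_0^{-1}$.

Theorem 2 shows that this is the largest value $\mathbf C$ can take.

### C. Summary of Results and Main Contributions

The main contribution is the proof of Theorem 2. It gives the bound of [1, Theorem 2] and both directions of its equality condition from one identity.

The same proof covers attacks whose parameters cannot be estimated. In [1], the data from such attacks are discarded, and we recover the resulting classification of optimal attacks. If the data are kept, the range inclusion remains necessary and sufficient, whereas singularity of the FIM is not sufficient.

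### D. Related Work

The proof in [1] first applies the block inversion formula to $\mathbf J_{\boldsymbol\Theta}$. It then factors a Schur complement for each attack and treats equality through singular value decompositions. Finally, it uses the fact that matrix inversion reverses the semidefinite order.

The shortest earlier route we know streamlines the middle steps by the standard geometry of nuisance parameters, in which the score for $\boldsymbol\theta$ is projected off the nuisance scores [2], [3, Sec. III-C]. Section III-C compares our proof with that route.

Our tool is also classical. Projecting an unbiased estimator onto the span of all the scores is the idea behind the Gauss-Markov theorem and the efficient influence function [4]. The resulting identity, that a difference of covariances is the covariance of a difference, is familiar from Hausman [5]. Our contribution is to apply this idea to the estimator that ignores the attacked sensors, for which the equality case can be solved by inspection.

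Related questions have been studied for Gaussian signal models that gain both observations and parameters ([6], as summarized in [7]), and for redundant moment conditions [8]. The pseudoinverse form of the CRB is treated in [9]. The dimension count in Theorem 1 is due to [1] and is developed further in [10].

### E. Notation and Organization

The column space of $\mathbf A$ is $\mathscr R(\mathbf A)$, and $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite. We use the least-squares formula: for any real matrix $\mathbf F$, the orthogonal projector onto $\mathscr R(\mathbf F)$ is $\mathbf F(\mathbf F^T\mathbf F)^\dagger\mathbf F^T$.

Section II gives an example, Section III contains the proofs, and Section IV concludes.

## II. Illustrative Example of Two Spoofing Attacks

Suppose that two sensors each take one $\mathcal N(\theta,1)$ measurement and report its sign. An unattacked bit carries Fisher information

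$$
w(\theta)=\frac{\varphi(\theta)^2}{Q(\theta)\,(1-Q(\theta))}>0,
$$

where $\varphi$ and $Q$ are the standard normal density and tail function. Only the second sensor is attacked, so $J_0=w(\theta)$.

First consider the offset attack $\tilde x=x+\tau$. With $w=w(\theta)$ and $v=w(\theta+\tau)$,

$$
\mathbf J_{\boldsymbol\Theta}=\begin{bmatrix}w+v&v\\ v&v\end{bmatrix},
\qquad C=\frac1w .
$$

This is an OGDSA. At the second sensor, every change in $\theta$ can be cancelled by a change in $\tau$.

Next consider a polynomial attack of the type proposed in [1, Eq. (29)],

$$
\tilde x=\tau_1x+\tau_2x^2+\tau_3x^3,
\qquad \tau_1>0,\quad \tau_2^2<4\tau_1\tau_3 .
\tag{4}
$$

On this open set of parameters, $\tau_1+\tau_2x+\tau_3x^2>0$ for all $x$, so the attack never changes the reported bit. Hence

$$
\mathbf J_{\boldsymbol\Theta}=\operatorname{diag}(2w,0,0,0),
\qquad C=\frac1{2w}.
$$

The FIM is singular, yet the attacked sensor is as useful as the unattacked one. Theorem 2 shows that first-order cancellation is what decides optimality in general.

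## III. The Optimality of Spoofing Attacks

The score $\mathbf s=\nabla_{\boldsymbol\Theta}\ln\Pr(\tilde{\mathbf u}\mid\boldsymbol\Theta)$ is a sum of independent zero-mean terms, one for each measurement. Therefore

$$
\mathbf J_{\boldsymbol\Theta}=\mathbb E\{\mathbf s\mathbf s^T\}
=\sum_{j,k,r}\frac{1}{q_{jkr}}\,
\nabla_{\boldsymbol\Theta}q_{jkr}\,(\nabla_{\boldsymbol\Theta}q_{jkr})^T .
\tag{5}
$$

Let $\mathbf X_p$ for $p\ge0$, and $\mathbf Y_p$ for $p\ge1$, have one row for each triple $(j,k,r)$ with $j\in\mathcal A_p$. These rows are, respectively,

$$
q_{jkr}^{-1/2}\,(\nabla_{\boldsymbol\theta}\,q_{jkr})^T
\qquad\text{and}\qquad
q_{jkr}^{-1/2}\,(\nabla_{\boldsymbol\tau^{(p)}}q_{jkr})^T .
\tag{6}
$$

Since $\boldsymbol\tau^{(p)}$ affects only $\mathcal A_p$, equation (5) reads

$$
\mathbf J_{\boldsymbol\Theta}=\mathbf F^T\mathbf F,
\qquad
\mathbf F=
\begin{bmatrix}
\mathbf X_0&\mathbf 0&\cdots&\mathbf 0\\
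\mathbf X_1&\mathbf Y_1&&\mathbf 0\\
\vdots&&\ddots&\\
\mathbf X_P&\mathbf 0&&\mathbf Y_P
\end{bmatrix}.
\tag{7}
$$

Likewise $\mathbf J_0=\mathbf X_0^T\mathbf X_0$, so the columns of $\mathbf X_0$ are linearly independent.

### A. Inestimable Spoofing Attacks

**Definition 2** ([1]): The $p$-th attack is an *inestimable spoofing attack* (ISA) if $\mathbf J_{\boldsymbol\tau^{(p)}}=\mathbf Y_p^T\mathbf Y_p$ is singular. Otherwise it is *estimable*.

The following result of [1] is included for completeness. The proof of Theorem 2 does not use it.

**Theorem 1:** Let $n_p=\sum_{j\in\mathcal A_p}K_j(R_j-1)$. If $D_p>n_p$, then the $p$-th attack is an ISA and $\mathbf J_{\boldsymbol\Theta}$ is singular.

*Proof:* Differentiating $\sum_r q_{jkr}=1$ shows that the $R_j$ rows of $[\mathbf X_p\ \ \mathbf Y_p]$ belonging to any one measurement are linearly dependent. Thus

$$
\operatorname{rank}\,[\mathbf X_p\ \ \mathbf Y_p]\le n_p .
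\tag{8}
$$

If $D_p>n_p$, the columns of $\mathbf Y_p$ are dependent, and hence so are those of $\mathbf F$. ∎

### B. Optimal Spoofing Attacks

We now prove the main theorem.

**Theorem 2:** For arbitrary attacks, estimable or not,

$$
\mathbf C\preceq\mathbf J_0^{-1},
\tag{9}
$$

with equality if and only if

$$
\mathscr R(\mathbf X_p)\subseteq\mathscr R(\mathbf Y_p)
\quad\text{for all }p=1,\dots,P.
\tag{10}
$$

*Proof:* Let $\boldsymbol\Pi=\mathbf F\mathbf J_{\boldsymbol\Theta}^\dagger\mathbf F^T$ be the orthogonal projector onto $\mathscr R(\mathbf F)$. Let

$$
\mathbf G=\begin{bmatrix}\mathbf X_0\mathbf J_0^{-1}\\ \mathbf 0\end{bmatrix}
$$

have as many rows as $\mathbf F$. Then $\mathbf G^T\mathbf G=\mathbf J_0^{-1}$ and $\mathbf G^T\mathbf F=[\mathbf I\ \ \mathbf 0]$. The latter gives $\mathbf G^T\boldsymbol\Pi\mathbf G=\mathbf C$, so

$$
\boxed{\;\mathbf J_0^{-1}-\mathbf C=(\mathbf G-\boldsymbol\Pi\mathbf G)^T(\mathbf G-\boldsymbol\Pi\mathbf G).\;}
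\tag{11}
$$

This proves (9), and shows that equality holds exactly when $\mathscr R(\mathbf G)\subseteq\mathscr R(\mathbf F)$. By (7), this inclusion says that for every $\mathbf a\in\mathbb R^{D_\theta}$ the system

$$
\mathbf X_0\mathbf b_0=\mathbf X_0\mathbf a,
\qquad
\mathbf X_p\mathbf b_0+\mathbf Y_p\mathbf b_p=\mathbf 0\quad(p=1,\dots,P)
$$

has a solution $\mathbf b_0,\dots,\mathbf b_P$. The first equation is equivalent to $\mathbf b_0=\mathbf a$. The others are then solvable exactly when $\mathbf X_p\mathbf a\in\mathscr R(\mathbf Y_p)$ for every $p$, which is (10). ∎

To recognize [1, Theorem 2] as a special case, it remains only to match the notation.

- If all attacks are estimable, then $\mathbf X_0,\mathbf Y_1,\dots,\mathbf Y_P$ have independent columns, and so does the block triangular matrix $\mathbf F$. Thus $\mathbf C=[\mathbf J_{\boldsymbol\Theta}^{-1}]_{1:D_\theta}$.
- In [1], the matrices $\mathbf X_p^T$ and $\mathbf Y_p^T$ are called $\boldsymbol\Phi_{\boldsymbol\theta^{(p)}}$ and $\boldsymbol\Phi_{\boldsymbol\tau^{(p)}}$. Each range in (10) is written there as $\mathscr R(\mathbf V\boldsymbol\Lambda^T)$, where $\boldsymbol\Phi=\mathbf U\boldsymbol\Lambda\mathbf V^T$ is a singular value decomposition. This space equals $\mathscr R(\boldsymbol\Phi^T)$ because $\mathbf U$ is orthogonal.

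**Definition 3** ([1]): An estimable attack with $\mathscr R(\mathbf X_p)\subseteq\mathscr R(\mathbf Y_p)$ is an *optimal estimable spoofing attack* (OESA).

**Corollary 1:** The attacks form an OGDSA if, for each $p\ge1$, at least one of the following holds.

1. For some scalar $\lambda_p$, the densities $g_{jk}$ with $j\in\mathcal A_p$ depend on the parameters only through $\lambda_p\boldsymbol\theta+\boldsymbol\tau^{(p)}$.
2. The rank of $\mathbf J_{\boldsymbol\tau^{(p)}}$ equals $n_p$.

*Proof:* In the first case, $\mathbf X_p=\lambda_p\mathbf Y_p$. In the second, (8) shows that appending $\mathbf X_p$ to $\mathbf Y_p$ does not increase the rank. Each case gives the inclusion in (10). ∎

The first case is the class of shift attacks in [1, Corollary 1].

### C. Discussion

*Classification of optimal attacks.* In [1], the CRB is evaluated after the groups under an ISA have been removed. With that convention, we recover [1, Corollary 2].

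**Corollary 2:** Suppose that the FC discards every group under an ISA. The resulting CRB equals $\mathbf J_0^{-1}$ if and only if each attack is an ISA or an OESA. In particular, it equals $\mathbf J_0^{-1}$ if $D_p>n_p$ for all $p\ge1$.

*Proof:* Apply Theorem 2 to the remaining groups, whose attacks are all estimable. The last assertion follows from Theorem 1. ∎

If the FC keeps all the data, Theorem 2 still implies that each attack in an OGDSA is an ISA or an OESA. The converse then fails: the attack (4) has $D_1=3>n_1=1$, but its data halve the CRB. The exact criterion is (10), and the second case of Corollary 1 is a valid replacement for the dimension test.

*The CRB for a singular FIM.* We check that (3) keeps its usual meaning (see also [9]). Fix $\boldsymbol\Theta$ and put $\mathbf L=[\mathbf I\ \ \mathbf 0]$. An estimator of $\boldsymbol\theta$ with error $\mathbf e$ is locally unbiased at $\boldsymbol\Theta$ if $\mathbb E\{\mathbf e\}=\mathbf 0$ and $\mathbb E\{\mathbf e\mathbf s^T\}=\mathbf L$.

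The zero-mean error $\mathbf t=\mathbf L\mathbf J_{\boldsymbol\Theta}^\dagger\mathbf s$ qualifies, because $\mathbb E\{\mathbf t\mathbf s^T\}=\mathbf G^T\boldsymbol\Pi\mathbf F=\mathbf L$. Every qualifying $\mathbf e$, including $\mathbf t$, satisfies $\mathbb E\{\mathbf e\mathbf t^T\}=\mathbf C$. Hence

$$
\mathbb E\{\mathbf e\mathbf e^T\}-\mathbf C
=\mathbb E\{(\mathbf e-\mathbf t)(\mathbf e-\mathbf t)^T\}\succeq\mathbf 0 .
$$

Thus $\mathbf C$ is the least covariance of a locally unbiased estimator, whatever the rank of the FIM.

*Comparison with earlier proofs.* Even in its streamlined form, the earlier route must first establish

$$
\mathbf C=\Big(\mathbf J_0+\sum_{p=1}^P\mathbf X_p^T(\mathbf I-\boldsymbol\Pi_p)\mathbf X_p\Big)^{-1},
\tag{12}
$$

where $\boldsymbol\Pi_p$ projects onto $\mathscr R(\mathbf Y_p)$. It then applies a residual argument to each summand, notes that a sum of semidefinite matrices vanishes only termwise, and carries the comparison through the inverse.

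The proof of Theorem 2 applies the residual argument once and needs none of the other steps. It compares the two CRBs directly, so it never has to compute $\mathbf C$ or its inverse.

## IV. Conclusion

The reduction in CRB that attacked sensors provide is the Gram matrix of the residual in (11). This residual vanishes exactly when each attacker can cancel, to first order, every change of the desired parameter. This proves the main theorem of [1] in full and removes its estimability hypothesis.
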